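\documentclass[11pt]{amsart}
\usepackage[hmargin=1.0in,height=8.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator*{\esssup}{ess\,sup}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Lop}{\mathcal{L}}

\title{Optimal Entry Under Habit Formation: A Short Proof for Negative Power Utility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper revisits the two-stage problem of Yang and Yu, in which an investor pays for full market information until an entry time $\tau\le T$ and then consumes under habit formation, with power utility of exponent $p<0$. Their main theorem characterizes the value function as the unique bounded continuous viscosity solution of a variational inequality and identifies an optimal entry time. We give a short, self-contained proof under the same assumptions by solving the entry problem explicitly. The problem turns out to be degenerate: its value function is identically zero, and $T$ is the only optimal entry time. The proof needs one budget inequality and one explicit test function. It relies on $p<0$, which is the case covered by the original theorem.
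\end{abstract}

\maketitle

\section{Introduction}

We consider the entry and consumption model of Yang and Yu \cite{YY} on a finite horizon $[0,T]$. A stock has an Ornstein--Uhlenbeck drift, which the investor can watch for a fee. At a stopping time of her choice she stops paying, and from then on she trades and consumes while seeing only the stock price. Her utility is collected between entry and $T$. It is the power function $x^p/p$, with $p<0$, of the excess of consumption over a habit level. Thus an interior control problem supplies the reward of an exterior stopping problem. Theorem 2.1 of \cite{YY} states that the resulting value function is the unique bounded continuous viscosity solution of an obstacle problem, that the first time of contact with the obstacle is optimal, and that the value process is a martingale until that time.

The interior problem combines portfolio choice with an unobserved drift, as in \cite{Lakner,Brendle}, with linear habit formation, as in \cite{Const,DZ}. An explicit solution by filtering and verification is given in \cite{Yu,YY}. For the exterior problem, the viscosity characterization of optimal stopping can be reached through dynamic programming, see \cite{OR}, or through the stochastic Perron method of Bayraktar and S\^irbu \cite{BS}, which takes a comparison principle as an input. The proof in \cite{YY} follows the second route. It derives boundedness and continuity of the obstacle from Riccati equations, carries out the Perron construction, proves comparison with the Crandall--Ishii lemma, and uses parabolic regularity to verify the entry rule.

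We show that none of these steps is needed. For $p<0$ the running utility is negative, whereas entry at $T$ yields an empty integral. The value function is therefore zero, and zero is a classical solution of the obstacle problem. Two things remain to be proved. The first is that the obstacle is strictly negative before $T$, so that the first contact time is $T$. This follows from a budget inequality in the full filtration, without filtering and without solving the interior problem. The second is that there is no other bounded continuous solution. Since the candidate is smooth, one explicit test function suffices. We obtain every assertion of the theorem, and also learn that the investor in this model never enters before the horizon.

The closest antecedent is in \cite{YY} itself. Just before Lemma 4.2 there, the zero function is noted to be both a stochastic subsolution and a stochastic supersolution, in order to show that these two classes are nonempty. Combined with Lemma 4.4 there, this already forces the value to vanish. That conclusion is not drawn in \cite{YY}, and we are not aware that it has been recorded elsewhere. Our two tools are classical. Pairing a budget inequality with the convex conjugate of the utility is the elementary half of the martingale method \cite{KLS,CH}. The test function argument is the weak maximum principle in viscosity form, see \cite{CIL}. Both are carried out in full below, and no result of \cite{YY} is used.

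Section \ref{sec-2} recalls the model and states the theorem. Section \ref{sec-3} determines the sign of the interior value. Section \ref{sec-4} proves the comparison principle and the theorem, and ends with some consequences for the model.

\section{Mathematical Model and Preliminaries}\label{sec-2}

\subsection{Market model}

The setting is that of \cite[Section 2]{YY}. Let $\mathbb{F}=(\F_s)_{0\le s\le T}$ be a filtration satisfying the usual conditions, and let $W$ and $B$ be $\mathbb{F}$-Brownian motions with correlation $\rho\in[-1,1]$. The interest rate is zero. The stock price and its drift follow
\begin{align}\label{market}
dS_s=\mu_sS_s\,ds+\sigma_SS_s\,dW_s,\qquad
d\mu_s=-\lambda(\mu_s-\bar\mu)\,ds+\sigma_\mu\,dB_s,
\end{align}
with constants $\sigma_S>0$ and $\lambda,\bar\mu,\sigma_\mu\ge0$.

The investor has initial wealth $x_0>0$ and initial habit $z_0\ge0$. She pays at rate $\kappa>0$ to observe $\mathbb{F}$ until an $\mathbb{F}$-stopping time $\tau\le T$. Afterwards her information is
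\[
\F^S_s=\F_\tau\vee\sigma(S_r:\tau\le r\le s),\qquad \tau\le s\le T.
\]
This is contained in the full information, and $\F^S_\tau=\F_\tau$. If she holds the amount $\pi$ in the stock and consumes at rate $c\ge0$, her wealth and habit on $[\tau,T]$ satisfy
\begin{align}
dX_s&=(\pi_s\mu_s-c_s)\,ds+\sigma_S\pi_s\,dW_s, & X_\tau&=x_0-\kappa\tau,\label{wealth}\\
dZ_s&=(\delta(s)c_s-\alpha(s)Z_s)\,ds, & Z_\tau&=z_0.\label{habit}
\end{align}
Here $\alpha$ and $\delta$ are nonnegative, deterministic and integrable. In particular $Z\ge0$.

The admissible set $\mathcal{A}_\tau$ consists of the $(\F^S_s)$-progressively measurable pairs $(\pi,c)$ such that, almost surely, $\int_\tau^T(\pi_s^2+c_s)\,ds<\infty$ and both $c\ge Z$ and $X\ge0$ hold on $[\tau,T]$. In \cite{YY}, equation \eqref{wealth} is also expressed through the Kalman--Bucy filter. This describes the same wealth process, and we will not need it.

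\subsection{Problem formulation}

The standing hypotheses of \cite{YY} are the following.

\begin{assumption}\label{ass}
The exponent satisfies $p<0$, and $x_0-\kappa t>z_0m(t)$ for all $t\in[0,T]$, where
\[
m(t):=\int_t^T\exp\Big(\int_t^s(\delta(r)-\alpha(r))\,dr\Big)ds.
\]
\end{assumption}

Let $\mathcal{T}_t$ be the set of $\mathbb{F}$-stopping times with values in $[t,T]$. We write $\E_{t,\eta}$ for expectation when the drift starts from $\mu_t=\eta$, and we set $0^p/p:=-\infty$. The reward for entering at $\tau$ and the value of the composite problem are
\begin{align}\label{value}
J_\tau:=\esssup_{(\pi,c)\in\mathcal{A}_\tau}
\E\left[\int_\tau^T\frac{(c_s-Z_s)^p}{p}\,ds\,\Big|\,\F_\tau\right],
\qquad
\widetilde V(t,\eta):=\sup_{\tau\in\mathcal{T}_t}\E_{t,\eta}[J_\tau].
\end{align}
The value of immediate entry, denoted by $\widehat V(t,x_0-\kappa t,z_0,\eta)$ in \cite{YY}, is
\begin{align}\label{obstacle}
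\widehat V(t,\eta):=\sup_{(\pi,c)\in\mathcal{A}_t}
\E_{t,\eta}\left[\int_t^T\frac{(c_s-Z_s)^p}{p}\,ds\right].
\end{align}

\begin{remark}\label{finite}
The wealth condition in Assumption \ref{ass} serves only to make these quantities finite. By the linear equation \eqref{habit}, the plan $\pi=0$, $c=Z+\varepsilon$ costs at most $z_0m(\tau)+C\varepsilon$, where $C$ depends only on $\alpha$, $\delta$ and $T$. For one sufficiently small $\varepsilon>0$ it is therefore admissible for every $\tau$. Hence $J_\tau\ge\varepsilon^p(T-\tau)/p$ and $\widehat V(t,\eta)\ge\varepsilon^p(T-t)/p$.
\end{remark}

With $\Lop v:=-\lambda(\eta-\bar\mu)v_\eta+\frac12\sigma_\mu^2v_{\eta\eta}$, the variational inequality of \cite{YY} reads
\begin{align}\label{VI}
\min\big\{v-\widehat V,\ -v_t-\Lop v\big\}=0\quad\text{on }[0,T)\times\R,
\qquad v(T,\cdot)=0.
\end{align}

\begin{definition}\label{visc}
An upper semicontinuous function $v$ on $[0,T]\times\R$ is a \emph{viscosity subsolution} of \eqref{VI} if $v(T,\cdot)\le0$ and
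\[
\min\big\{v-\widehat V,\ -\varphi_t-\Lop\varphi\big\}(t,\eta)\le0
\]
whenever $t<T$, the function $\varphi$ is $C^{1,2}$ near $(t,\eta)$, and $v-\varphi$ has a local maximum at $(t,\eta)$. A \emph{viscosity supersolution} is a lower semicontinuous function that satisfies the two reverse inequalities, with local minima in place of local maxima. A \emph{viscosity solution} is both.
\end{definition}

Some authors test only at points with $t>0$. Our proof covers both conventions, since existence is checked on $[0,T)\times\R$ and uniqueness uses only $(0,T)\times\R$.

Parts (i) and (ii) below are Theorem 2.1 of \cite{YY}, and part (iii) is the explicit solution. The proof is completed in Section \ref{sec-4}.

\begin{theorem}\label{main}
Let Assumption \ref{ass} hold, so that in particular $p<0$.
\begin{itemize}
\item[(i)] The function $\widetilde V$ is a bounded continuous viscosity solution of \eqref{VI}, and there is no other.
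\item[(ii)] For every starting point $(t,\eta)\in[0,T]\times\R$,
\begin{align}\label{taustar}
\tau^*:=T\wedge\inf\big\{s\ge t:\widetilde V(s,\mu_s)=\widehat V(s,\mu_s)\big\}
\end{align}
is a stopping time that attains the supremum in \eqref{value}, and $\widetilde V(s,\mu_s)$ is an $\mathbb{F}$-martingale on $[t,\tau^*]$.
\item[(iii)] In fact $\widetilde V\equiv0$ and $\tau^*=T$. Every optimal entry time equals $T$ almost surely.
\end{itemize}
\end{theorem}

\section{Interior Utility Maximization}\label{sec-3}

Every plan started before $T$ has negative utility. All we need from the interior problem is that the supremum over plans is still negative.

\begin{lemma}\label{sign}
Under Assumption \ref{ass}, for every $(t,\eta)$ and every $\tau\in\mathcal{T}_t$ we have, almost surely, $J_\tau<0$ on $\{\tau<T\}$ and $J_\tau=0$ on $\{\tau=T\}$. Moreover, $\widehat V<0$ on $[0,T)\times\R$ and $\widehat V(T,\cdot)=0$.
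\end{lemma}

\begin{proof}
Let $q:=p/(p-1)\in(0,1)$, so that $1/p+1/q=1$. Put $\theta:=\mu/\sigma_S$ and define
\[
H_s:=\exp\Big(-\int_\tau^s\theta_r\,dW_r-\frac12\int_\tau^s\theta_r^2\,dr\Big),\quad \tau\le s\le T,
\qquad
K_\tau:=\E\left[\int_\tau^TH_s^q\,ds\,\Big|\,\F_\tau\right].
\]
The process $H$ is a strictly positive supermartingale with $H_\tau=1$. Hence $K_\tau>0$ on $\{\tau<T\}$, and $K_\tau\le T$ by Jensen's inequality.

Let $(\pi,c)\in\mathcal{A}_\tau$. It\^o's formula and \eqref{wealth} give
\[
d(H_sX_s)+H_sc_s\,ds=H_s(\sigma_S\pi_s-\theta_sX_s)\,dW_s.
\]
Thus $H_sX_s+\int_\tau^sH_rc_r\,dr$ is a nonnegative local martingale on $[\tau,T]$ in the full filtration, and so a supermartingale. Since $X_T\ge0$,
\begin{align}\label{budget}
\E\left[\int_\tau^TH_sc_s\,ds\,\Big|\,\F_\tau\right]\le X_\tau\le x_0.
\end{align}

For $x,y\ge0$ we have $x^p/p\le xy-y^q/q$. This is clear for $y=0$, and for $y>0$ the concave function $x\mapsto x^p/p-xy$ has its maximum $-y^q/q$ at $x=y^{1/(p-1)}$. Take $x=c_s-Z_s\le c_s$ and $y=aH_s$, where $a:=(K_\tau/x_0)^{1-p}$ is bounded and $\F_\tau$-measurable. Integrating and using \eqref{budget}, we obtain
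\begin{align}\label{bound}
\E\left[\int_\tau^T\frac{(c_s-Z_s)^p}{p}\,ds\,\Big|\,\F_\tau\right]
\le ax_0-\frac{a^q}{q}K_\tau=\frac{x_0^p}{p}\,K_\tau^{1-p}.
\end{align}
The right side does not depend on $(\pi,c)$ and is negative on $\{\tau<T\}$, so $J_\tau<0$ there. Taking $\tau=t<T$ and expectations in \eqref{bound} gives $\widehat V(t,\eta)<0$. For entry at $T$, the integrals in \eqref{value} and \eqref{obstacle} are zero.
\end{proof}

\section{Exterior Optimal Stopping Problem}\label{sec-4}

We compare subsolutions and supersolutions separately with the zero function, so there is no need to double the variables.

\begin{proposition}[Comparison Principle]\label{comp}
Under Assumption \ref{ass}, let $u$ be a bounded viscosity subsolution and $v$ a bounded viscosity supersolution of \eqref{VI}. Then $u\le0\le v$ on $(0,T]\times\R$.
\end{proposition}

\begin{proof}
On $D:=(0,T]\times\R$ define
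\[
\psi(t,\eta):=(\eta-\bar\mu)^2+\sigma_\mu^2(T-t)+\frac1t.
\]
This function is smooth and positive, its sublevel sets are compact subsets of $D$, and
\begin{align}\label{strict}
-\psi_t-\Lop\psi=2\lambda(\eta-\bar\mu)^2+\frac1{t^2}>0.
\end{align}
Fix $\varepsilon>0$.

Suppose that $u-\varepsilon\psi$ is positive somewhere in $D$. As $u$ is bounded and upper semicontinuous, $u-\varepsilon\psi$ attains a positive maximum on $D$. The maximum point has $t<T$, because $u(T,\cdot)\le0$. At that point $u>\varepsilon\psi>0\ge\widehat V$. Together with \eqref{strict}, this makes both terms of the minimum in Definition \ref{visc} positive for $\varphi=\varepsilon\psi$, a contradiction. Hence $u\le\varepsilon\psi$.

Likewise, if $v+\varepsilon\psi$ is negative somewhere in $D$, it attains a negative minimum at a point with $t<T$. The supersolution property with $\varphi=-\varepsilon\psi$ gives $\psi_t+\Lop\psi\ge0$ there, which contradicts \eqref{strict}. Hence $v\ge-\varepsilon\psi$.

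Letting $\varepsilon\downarrow0$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By Lemma \ref{sign}, $\E_{t,\eta}[J_\tau]\le0$ for every $\tau\in\mathcal{T}_t$, with equality exactly when $\tau=T$ almost surely. So $\widetilde V\equiv0$, and $T$ is the unique optimal entry time. By the same lemma, $\widehat V(s,\mu_s)<0=\widetilde V(s,\mu_s)$ for all $s<T$ along every path. Therefore \eqref{taustar} gives $\tau^*=T$. The process $\widetilde V(s,\mu_s)$ is constant, hence a martingale. This proves (ii) and (iii).

The zero function is bounded and continuous, and it vanishes at $T$. Suppose that $0-\varphi$ has a local maximum at a point of $[0,T)\times\R$. There $\varphi_t\ge0$, $\varphi_\eta=0$ and $\varphi_{\eta\eta}\ge0$, so $-\varphi_t-\Lop\varphi\le0$, and the subsolution inequality holds. At a local minimum the signs are reversed, so $-\varphi_t-\Lop\varphi\ge0$. Since also $0-\widehat V\ge0$, the supersolution inequality holds. Thus $\widetilde V\equiv0$ is a viscosity solution of \eqref{VI}.

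Finally, any bounded continuous viscosity solution vanishes on $(0,T]\times\R$ by Proposition \ref{comp}, and at $t=0$ by continuity. This proves (i).
\end{proof}

\begin{remark}
Under Assumption \ref{ass}, the continuation region $\{\widetilde V>\widehat V\}$ is the whole of $[0,T)\times\R$, so \eqref{VI} has no free boundary before $T$. The value does not depend on $\alpha$, $\delta$, $z_0$ or $\kappa$, and the monotonicity in these parameters stated in \cite{YY} holds only in the weak sense. Requiring $\tau<T$ would not change the value: by Remark \ref{finite}, deterministic entry times increasing to $T$ have rewards tending to zero.
\end{remark}

\begin{remark}
The degeneracy arises because the objective assigns utility zero to the waiting period, which is better than any consumption rate when $p<0$. To make early entry attractive one must change the objective, for instance by charging a running disutility for waiting or by taking $0<p<1$. The obstacle can then be positive, and our argument does not apply. These variants lie outside Theorem 2.1 of \cite{YY}, and we make no claim about them.
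\end{remark}

\end{document}
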